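# Tight Bounds on the Number of Vertices of RLT Relaxations of Quadratic Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vertices the RLT relaxation of a quadratic program can have when the feasible region is an $n$-dimensional polytope given by $m$ inequalities. For every fixed $n\ge 2$, the maximum is $\Theta(m^{2\lfloor n(n+3)/4\rfloor})$. This is the order that the Upper Bound Theorem allows for an arbitrary polytope with as many variables and constraints as the relaxation. It is attained by feasible regions with only $O(m)$ vertices, for which the two families of vertices found by Qiu and Yıldırım have $O(m^2)$ members. For $m$-gons, the maximum is exactly $(m^4-6m^3+15m^2-26m+48)/4$. For every fixed $n\ge4$, the maximum number of affine pieces of the induced convex underestimator is also $\Theta(m^{2\lfloor n(n+3)/4\rfloor})$, and this order is attained with a strictly convex objective function.

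**Keywords:** quadratic programming, RLT relaxation, Upper Bound Theorem, convex underestimator

## 1 Introduction

Consider the quadratic program
$$
\text{(QP)}\qquad \min\{q(x):x\in F\},\qquad q(x)=\tfrac12x^TQx+c^Tx,\qquad F=\{x\in\mathbb R^n:G^Tx\le g\},
$$
where $Q$ is symmetric, $G\in\mathbb R^{n\times m}$, and $g\in\mathbb R^m$. We assume throughout that $F$ is an $n$-dimensional polytope and that $n\ge2$.

The reformulation-linearization technique (RLT) multiplies the constraints in pairs and replaces $xx^T$ by a symmetric matrix $X$. The resulting linear program minimizes $\frac12\langle Q,X\rangle+c^Tx$ over
$$
\mathcal F=\{(x,X):G^Tx\le g,\quad G^TXG-G^Txg^T-gx^TG+gg^T\ge0\}.
$$
Minimizing over $X$ alone, with $x\in F$ fixed, gives a piecewise linear convex underestimator $\ell_R(x)$ of $q(x)$.

Qiu and Yıldırım [10] proved that any two vertices $v,v'$ of $F$, equal or not, yield a vertex
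$$
\left(\tfrac12(v+v'),\ \tfrac12\big(v(v')^T+v'v^T\big)\right)
$$
of $\mathcal F$. We call these the *product vertices*. They showed that there are no others when $F$ is a simplex, found another one when $F$ is a square, and left a complete description open.

In this paper, we determine how large such a description has to be. Let
$$
N=\frac{n(n+3)}2,\qquad k=\left\lfloor \frac N2\right\rfloor,\qquad M=\binom{m+1}2 .
$$
The polytope $\mathcal F$ has dimension at most $N$ and at most $M$ facets, so it has $O(m^{2k})$ vertices for fixed $n$. One might expect far fewer, since its $M$ constraints are built from only $m$ vectors. We show that this structure gives no saving in order of magnitude. Our results are the following.

1. For $m$-gons, we find the exact maximum number of vertices of $\mathcal F$ (Proposition 3.1). It agrees with the Upper Bound Theorem up to a factor $1-O(1/m)$.

2. For every fixed $n\ge3$, we construct polytopes $F$ with $O(m)$ vertices for which $\mathcal F$ has $\Theta(m^{2k})$ vertices (Propositions 4.1 and 4.2).

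3. For every fixed $n\ge4$, we give a strictly convex objective function on these polytopes for which $\ell_R$ has $\Theta(m^{2k})$ affine pieces. No objective function gives a larger order (Proposition 5.1 and Lemma 2.1).

4. For every $n\ge 2$, a finite list of formulas that produces all vertices of $\mathcal F$ from vertices of $F$ must use at least $2k$ vertices at a time (Corollary 6.2). Product vertices use two.

Section 2 collects the basic tools. Section 3 treats polygons, and Section 4 treats higher dimensions. We study the underestimator in Section 5, draw consequences in Section 6, and list open questions in Section 7.

### 1.1 Literature Review

RLT relaxations of general quadratic programs were developed in [11]. For box constraints, the vertices of $\mathcal F$ are half-integral and $\ell_R$ has a closed form [9]; see also [7]. For general polyhedra, piecewise linearity of $\ell_R$ was proved in [10, Lemma 5.2], without an estimate of the number of pieces. The related local marginal polytopes are known to be universal when the dimension is allowed to grow [8].

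The best lower bound in fixed dimension that we know from the literature comes from counting product vertices when $F$ is a dual cyclic polytope. It is $\Omega(m^{2\lfloor n/2\rfloor})$. For $n=2,3,4,5$, its exponents are $2,2,4,4$, whereas the true exponents are $4,8,14,20$.

The polytope $\mathcal F$ is dual to the symmetric square, in the sense of Velasco [12], of a polytope dual to $F$. Its nonsymmetric counterparts are the hom-polytopes of Bogart, Contois, and Gubeladze [3]. They describe the vertex maps with one-dimensional image, exhibit edges of tensor squares, and prove that all but certain explicit vertices are simple for a generic pair of polygons. Lemma 2.2 and the genericity step in Section 3 are symmetric analogues of their results. Agarwal, Amenta, and Sharir [1] showed that the similar copies of one convex polygon inside another form a polytope whose complexity is of smaller order than the Upper Bound Theorem permits. Thus, constraints in product form do lead to a saving in some settings.

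Sections 4 and 5 use deformed products of polygons with large shadows, a mechanism developed by Amenta and Ziegler [2] from the examples of Klee and Minty. Our task is to realize such a product with RLT constraints, in the full dimension $N$ and with quadratically many edges in each factor. The rescaling of monomials in Lemma 4.2 is borrowed from Viro's patchworking method [13].

### 1.2 Notation

We set $d=n+1$ and $k'=N-k$, so $k'\in\{k,k+1\}$. The space $\mathcal S^d$ of symmetric $d\times d$ matrices has dimension $N+1$ and carries the trace inner product. For $Y\in\mathcal S^d$ and $a,b\in\mathbb R^d$, we write
$$
Y(a,b)=a^TYb,\qquad a\odot b=\tfrac12(ab^T+ba^T),
$$
and $a\circ b$ is the componentwise product. The unit vectors are $e^i$, and $e$ is their sum. A *piece* of $\ell_R$ is an affine function that agrees with $\ell_R$ on a nonempty open subset of $F$. On $F$, the function $\ell_R$ is the maximum of its pieces. Constants in asymptotic statements about $m$ may depend on $n$.

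## 2 Preliminaries

In this section, we pass to homogeneous coordinates and record three basic facts.

Let $a^i=(g_i,-G_i)\in\mathbb R^d$, where $G_i$ is the $i$th column of $G$, and put $u^0=e^1$. Identify $x$ with $\xi=(1,x)$, and $(x,X)$ with $Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}$. Since $F$ is an $n$-dimensional polytope, the cone $C=\operatorname{cone}\{a^1,\dots,a^m\}$ is pointed and has $u^0$ in its interior. We have
$$
\begin{aligned}
F&=\{\xi\in\mathbb R^d:(u^0)^T\xi=1,\ (a^i)^T\xi\ge0\text{ for all }i\},\\
\mathcal F&=\{Y\in\mathcal S^d:Y(u^0,u^0)=1,\ Y(a^i,a^j)\ge0\text{ for all }i\le j\}.
\end{aligned}\tag{1}
$$
The constraints $G^Tx\le g$ read $Y(a^i,u^0)\ge0$ and are redundant because $u^0\in C$. The projection of $\mathcal F$ onto $F$ is $Y\mapsto Yu^0$, and the linearization of $\xi^T\hat Q\xi$ is $\langle\hat Q,Y\rangle$.

This description is invariant under linear changes of coordinates. Hence any vectors $a^i$ that generate a pointed cone, together with any interior point $u^0$ of that cone, define through (1) an $n$-dimensional polytope and its RLT relaxation.

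The Upper Bound Theorem [6] implies that, for fixed $N$, a polytope of dimension at most $N$ with at most $M$ facets has $O(M^{\lfloor N/2\rfloor})$ faces.

**Lemma 2.1.** *For fixed $n$, the polytope $\mathcal F$ has $O(m^{2k})$ vertices, and $\ell_R$ has $O(m^{2k})$ pieces for every objective function.*

*Proof.* The set $\mathcal F$ is bounded [10, Lemma 3.2], so it has $O(M^k)$ faces. If $\phi$ is a piece of $\ell_R$, then $\frac12\langle Q,X\rangle+c^Tx\ge\phi(x)$ is valid for $\mathcal F$. The face that it defines projects onto a full-dimensional subset of $F$, and therefore determines $\phi$. ∎

In the coordinates (1), the product vertices are the matrices $\xi\odot\xi'$, where $\xi,\xi'$ are vertices of $F$. They are vertices of $\mathcal F$ by [10, Propositions 3.1 and 3.2].

**Lemma 2.2.** *Every vertex $Y$ of $\mathcal F$ of rank at most two is a product vertex.*

*Proof.* Let $\bar C$ be the image of $C$ in $\mathbb R^d/\ker Y$. It spans this space, and $Y$ induces a nondegenerate form that is nonnegative on $\bar C\times\bar C$. If $\pm a\in\bar C$, then $Y(a,\cdot)$ vanishes on $\bar C$, so $a=0$. Thus $\bar C$ is a pointed cone of dimension at most two, and it is generated by a basis.

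The dual basis pulls back to one or two vectors $\xi^i$ in the cone over $F$, and $Y$ is a nonnegative combination of the matrices $\xi^i\odot\xi^j$. Expanding each $\xi^i$ in terms of the vertices of $F$ writes $Y$ as a nonnegative combination of product vertices. The coefficients sum to one because $Y(u^0,u^0)=1$. Since $Y$ is a vertex, the assertion follows. ∎

A feasible point of a finite system of affine inequalities in $\mathbb R^N$ is a *simple vertex* if exactly $N$ inequalities are active there and their gradients are linearly independent.

**Lemma 2.3.** *A simple vertex persists, with the same active set, under all sufficiently small changes of the coefficients. If a linear function is a strictly positive combination of the active gradients, then the vertex is its unique minimizer. This remains true under sufficiently small changes of both the system and the function.*

*Proof.* The vertex and the multipliers solve nonsingular square systems, so they depend continuously on the data. All remaining conditions are strict inequalities. ∎

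## 3 RLT Relaxations of Polygons

In this section, $n=2$ and $F$ is an $m$-gon. Redundant inequalities do not change $C$ or $\mathcal F$. We may therefore let $a^1,\dots,a^m$ correspond to the edges in cyclic order, with indices taken modulo $m$. Any three of these vectors are linearly independent. We scale them to lie in a common affine plane.

Write $[ij]=a^i\odot a^j$, and let $P$ be the five-dimensional polytope $\operatorname{conv}\{[ij]:i\le j\}$. The cones over $P$ and $\mathcal F$ are dual to each other. Hence the vertices $Y$ of $\mathcal F$ correspond bijectively to the facets $\operatorname{conv}\{[ij]:Y(a^i,a^j)=0\}$ of $P$.

If $\xi$ is in the relative interior of the $i$th edge of $F$, then $\xi\odot\xi$ exposes the face
$$
P_i=\operatorname{conv}\{[ij]:j=1,\dots,m\}.
$$
This face is an $m$-gon because $a\mapsto a^i\odot a$ is injective. In particular, $P$ has $M$ vertices.

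Fix a triangulation $\Delta$ of the boundary complex of $P$ without new vertices, for instance a pulling triangulation [4]. We will use the Dehn–Sommerville relations [5]
$$
f_3=f_1-f_0\ \text{ for simplicial 3-spheres},\qquad f_4=2f_1-6f_0+12\ \text{ for simplicial 4-spheres},\tag{2}
$$
where $f_i$ counts the $i$-dimensional faces.

**Lemma 3.1.** *Let $\xi,\xi'$ be vertices of $F$. Then $\Delta$ divides the facet corresponding to $\xi\odot\xi'$ into $(m-2)^2$ simplices if $\xi=\xi'$, into $m-2$ simplices if they are adjacent, and into three simplices otherwise.*

*Proof.* Let $\xi$ be orthogonal to $a^i$ and $a^{i+1}$.

Suppose that $\xi'=\xi$. The facet is $\operatorname{conv}(P_i\cup P_{i+1})$. Since it has dimension four, the planes of the two polygons meet only in their common vertex $o=[i,i+1]$. Choose a vertex other than $o$ in each polygon. On each polygon, take a nonnegative affine function that vanishes only at the chosen vertex and equals one at $o$. These two functions have a common affine extension, so the chosen vertices span an edge.

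The triangulated facet therefore has $f_0=2m-1$ vertices and $f_1=2(2m-3)+(m-1)^2$ edges, all on its boundary. Attaching a cone over the boundary gives a simplicial 4-sphere. By (2),
$$
f_4+(f_1-f_0)=2(f_1+f_0)-6(f_0+1)+12 .
$$
Hence $f_4=f_1-3f_0+6=(m-2)^2$.

Next, suppose that $\xi'$ is adjacent to $\xi$, say orthogonal to $a^{i-1}$ and $a^i$. The facet is the convex hull of $P_i$, $[i-1,i-1]$, and $[i+1,i+1]$. It is a twofold pyramid over $P_i$, so its simplices correspond to the $m-2$ triangles in $P_i$.

Finally, suppose that $\xi'$ is orthogonal to $a^j$ and $a^{j+1}$, and that $i,i+1,j,j+1$ are distinct. The facet has six vertices, namely those with both indices in $\{i,i+1\}$ or both in $\{j,j+1\}$. The diagonals of a convex quadrilateral cross, so
$$
\beta_1a^i-\beta_2a^{i+1}=\beta_4a^{j+1}-\beta_3a^j
$$
for some positive $\beta_1,\dots,\beta_4$. Squaring both sides with respect to $\odot$ gives the unique affine dependence among the six vertices. It has three positive and three negative coefficients. Such a circuit has exactly two triangulations, each with three simplices [4]. ∎

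**Proposition 3.1.** *For each $m\ge3$, the maximum number of vertices of $\mathcal F$ over all $m$-gons $F$ is*
$$
(M-3)(M-4)-m(m-3)(2m-1)=\frac{m^4-6m^3+15m^2-26m+48}{4}.\tag{3}
$$

*Proof.* We begin with the upper bound. In each $P_i$, exactly $(m-2)(m-3)/2$ pairs of vertices are not edges of $\Delta$. Distinct polygons $P_i$ share only one vertex, so
$$
f_1(\Delta)\le\binom M2-\frac{m(m-2)(m-3)}2 .
$$
By (2), $f_4(\Delta)\le(M-3)(M-4)-m(m-2)(m-3)$.

The three types of facets in Lemma 3.1 occur $m$, $m$, and $m(m-3)/2$ times. Thus $f_4(\Delta)$ exceeds the number of facets of $P$ by at least
$$
m\big((m-2)^2-1\big)+m(m-3)+m(m-3)=m(m-3)(m+1).
$$
Subtraction gives the bound (3). By Lemma 2.2, equality holds under the following two conditions:

- **(a)** The points $[ij]$ and $[i'j']$ span an edge of $P$ whenever $\{i,j\}\cap\{i',j'\}=\emptyset$.
- **(b)** Every nonsingular vertex $Y$ of $\mathcal F$ satisfies $Y(a^i,a^j)=0$ for at most five pairs $i\le j$.

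To obtain (a), take $a^i=(1,t_i,t_i^2)$ with algebraically independent $t_1<\dots<t_m$, and take any $u^0$ in the interior of $C$. Put $f_{ij}(t)=(t-t_i)(t-t_j)$, and let $\{i,j\}$ and $\{i',j'\}$ be disjoint. We claim that $f_{ij}$, $f_{i'j'}$, and any third polynomial of this form are linearly independent.

If the third shares a root with one of the first two, evaluation at that root eliminates the other one from any dependence, and two distinct monic polynomials remain. Otherwise, the three index sets are disjoint. The determinant of the coefficients is then a nonzero integer polynomial in the parameters, as the specialization $t^2,(t-1)^2,(t+1)^2$ shows. This proves the claim.

Consequently, some polynomial $H(s,t)=\beta_0+\beta_1(s+t)+\beta_2st$ vanishes at the two given unordered pairs of parameters and at no other. There is a $Y\in\mathcal S^3$ with
$$
H(s,t)^2=Y\big((1,s,s^2),(1,t,t^2)\big),
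$$
and $Y$ exposes the required edge. Since $[ij]$ and $[i'j']$ are linearly independent, $Y$ can be adjusted continuously when the vectors $a^1,\dots,a^m$ are perturbed. Hence (a) holds on a nonempty open subset of $\mathbb R^{3m}$, all of whose points define $m$-gons.

It remains to show that (b) holds almost everywhere. If $Y$ is nonsingular, then for each $i$ at most two indices $j$ satisfy $Y(a^i,a^j)=0$. Fix a set $E$ of six unordered pairs, with $i=j$ allowed, in which every index has at most two partners. Consider the map
$$
(Y,a^1,\dots,a^m)\longmapsto\big(Y(a^i,a^j)\big)_{ij\in E}\in\mathbb R^6
$$
on the $(3m+5)$-dimensional manifold where $Y$ is nonsingular and of unit norm and the $a^i$ are pairwise linearly independent.

Suppose that a linear combination of the six differentials vanishes. Differentiation with respect to $a^i$ gives a vanishing combination of at most two vectors $Ya^j$. These are independent, so the coefficients of all pairs containing $i$ are zero. The map is therefore a submersion. Its zero set is empty or a manifold of dimension $3m-1$, and its projection to $\mathbb R^{3m}$ has measure zero. There are finitely many sets $E$, so some polygon satisfies both (a) and (b). ∎

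The term $(M-3)(M-4)$ in (3) is exactly the bound of the Upper Bound Theorem for five-dimensional polytopes with $M$ facets.

**Example 3.1.** For $m=3,4,5,6,7$, the maxima are $6,14,42,108,236$. The numbers of product vertices are $6,10,15,21,28$.

## 4 RLT Relaxations in Higher Dimensions

In this section, $n\ge3$. We use $k$ clusters, each consisting of $r$ nearly equal constraints. If two constraints of a cluster have parameters $\rho$ and $\rho'$, their product will be close to
$$
\delta+(\rho+\rho')z+\tfrac12(\rho+\rho')^2\ge0,
$$
where $\delta$ and $z$ are coordinates of $Y$. The symmetry of $Y$ is what makes $\rho$ and $\rho'$ multiply the same coordinate. One cluster can therefore produce about $r^2/2$ edges while using only two dimensions.

### 4.1 An Auxiliary Configuration

We first find positions for the clusters that make their coordinates independent. All vertices that we construct will lie near the matrix $A\in\mathcal S^d$ given by
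$$
A(a,b)=a_1b_4+a_4b_1-a_2b_3-a_3b_2 .
$$

Choose $\alpha=(0,2,3,5,\alpha_5,\dots,\alpha_d)$ such that $1,\alpha_5,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. If $d=5$, we require $7/2<\alpha_5<4$. If $d\ge6$, we require
$$
7/2<\alpha_5<\dots<\alpha_{d-1}<4<\alpha_d<17/4,
$$
with the differences $\alpha_{i+1}-\alpha_i$, $i\ge5$, strictly decreasing.

The only coincidence among the sums $\alpha_i+\alpha_{i'}$, $i\le i'$, is $\alpha_1+\alpha_4=\alpha_2+\alpha_3$. They therefore take $N$ values $\nu_1<\dots<\nu_N$, which we simply call *sums*. The integer sums are $0,2,3,4,5,6,7,8,10$, and $(\nu_1,\nu_2,\nu_3)=(0,2,3)$.

Let $\Lambda=\{\lambda\in\mathbb R^d:\lambda_1+\lambda_4=\lambda_2+\lambda_3\}$. On $\Lambda$, the linear functional
$$
\lambda[l]=\lambda_i+\lambda_{i'},\qquad\text{where }\alpha_i+\alpha_{i'}=\nu_l,
$$
is well defined. We have $e,\alpha\in\Lambda$, $e[l]=2$, and $\alpha[l]=\nu_l$. Moreover,
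$$
A(e,\lambda)=0,\qquad A(\lambda,\lambda)=-2(\lambda_2-\lambda_1)(\lambda_3-\lambda_1),\qquad\lambda\in\Lambda.\tag{4}
$$

The following lemma will provide the coupling between clusters that is used in Section 5.

**Lemma 4.1.** *Let $n\ge4$.*

1. *For $2\le j\le k-1$, the difference $\nu_{2j+1}-\nu_{2j}$ is not an integer.*
2. *For $1\le j\le k-1$, the functionals $\lambda[2j-1]$, $\lambda[2j]$, $\lambda[2j+1]$ are linearly independent on $\Lambda$.*

*Proof.* Two sums that differ by an integer are either both integers or of the form $\alpha_i+\beta<\alpha_i+\beta'$, with $i\ge5$ and $\beta,\beta'\in\{0,2,3,5\}$. In the second case, the sum $\lceil\alpha_i\rceil+\beta\in\{4,\dots,8\}$ lies between them.

For the first case, note that $\nu_{2j}>3$. The intervals $(5,6)$, $(6,7)$, $(7,8)$, $(8,10)$ contain $\alpha_5+2$, $\alpha_5+3$, $2\alpha_5$, $\alpha_5+5$, respectively. If $d\ge6$, the interval $(4,5)$ contains $\alpha_d$. If $d=5$, then $4=\nu_5$ has an odd index. This proves the first assertion.

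For $j=1$, the three functionals are $2\lambda_1$, $\lambda_1+\lambda_2$, $\lambda_1+\lambda_3$, which are independent. Let $j\ge2$ and write
$$
\lambda[l]=2\lambda_1+\sum_{i\notin\{1,4\}}\chi^l_i(\lambda_i-\lambda_1).
$$
The vectors $\chi^l$ are distinct and have entries in $\{0,1,2\}$. A dependence would make $\chi^{2j-1},\chi^{2j},\chi^{2j+1}$ collinear. Every nonconstant coordinate would then take the values $0,1,2$, so one vector would be the midpoint of the others. Evaluation at $\alpha$ shows that it is $\chi^{2j}$.

By the first assertion, some coordinate $i\ge5$ is nonconstant. The three consecutive sums are therefore $2\alpha_i$, $\alpha_i+\alpha_{i'}$, $2\alpha_{i'}$ for some $i'\ne i$, possibly in reverse order. In particular, no entry of $\alpha$ lies between $\alpha_i$ and $\alpha_{i'}$. In each remaining case, the table gives a further sum between $2\alpha_i$ and $2\alpha_{i'}$, a contradiction.

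| $\{\alpha_i,\alpha_{i'}\}$ | Further sum |
|---|---|
| $\{3,\alpha_5\}$ | $7$ |
| $\{\alpha_l,\alpha_{l+1}\}$ with $5\le l\le d-2$ | $\alpha_l+\alpha_{l+2}$ |
| $\{\alpha_{d-1},\alpha_d\}$ with $d\ge6$ | $8$ |
| $\{\alpha_d,5\}$ | $8$ if $d=5$, and $\alpha_5+5$ if $d\ge6$ |

This completes the proof. ∎

**Lemma 4.2.** *Let $n\ge3$. There are a constant $c_0>0$ and a nonempty family of configurations of vectors*
$$
u^0,\dots,u^{k'},\qquad v^1,\dots,v^k,\qquad w^0,\dots,w^k
$$
*in $\mathbb R^d$, with $w^k=0$, that have the following properties.*

- **(i)** *For distinct $i,j\ge1$, we have $A(u^j,u^j)=0$ and $A(u^i,u^j)>0$. The vector $u^0$ is in the interior of $\operatorname{cone}\{u^1,\dots,u^{k'}\}$, with $A(u^0,u^0)=1$ and $A(u^0,w^0)=0$.*
- **(ii)** *For $1\le j\le k$, we have $A(u^j,v^j)=A(u^j,w^j)=0$ and $A(v^j,v^j)=1$. The numbers $A(v^j,w^j)$ and $A(w^j,w^j)$ are the same throughout the family.*
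- **(iii)** *The $N+1$ functionals $Y(u^0,u^0)$, $Y(u^j,v^j)$ for $1\le j\le k$, and $Y(u^j,u^j)$ for $1\le j\le k'$ are linearly independent. We denote their dual basis, whose first element is $A$, by $A,Z^1,\dots,Z^k,D^1,\dots,D^{k'}$.*
- **(iv)** *The vectors $Au^0,Z^1u^0,\dots,Z^ku^0$ span $\mathbb R^d$.*
- **(v)** *If $1\le i<j\le k$ and $|\beta|,|\beta'|\le c_0$, then the projections of $u^i$, $v^i+\beta w^i$, $u^j$, $v^j+\beta'w^j$ onto the first four coordinates are linearly independent.*
- **(vi)** *If $n\ge4$, the family contains configurations for which the $k\times k$ matrix $\Phi$ with entries $\Phi_{ji}=Z^i(u^{j-1},w^{j-1})$ is arbitrarily close to the identity.*

*Proof.* We proceed in five steps.

*Step 1: Directions.* We choose $\lambda^j\in\Lambda$, $1\le j\le k$, such that
$$
A(\lambda^j,\lambda^j)>0,\qquad\lambda^j[2j-1]=2,\qquad\lambda^j[2j]=0.
$$
If $n\ge4$ and $2\le j\le k-1$, we also require $\lambda^j[2j+1]=0$.

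To see that this is possible, let $\Lambda_j=\{\lambda\in\Lambda:\lambda[2j]=\lambda[2j+1]\}$ when the extra condition is required, and let $\Lambda_j=\Lambda$ otherwise. The vector $\lambda=e^2-e^3\in\Lambda$ satisfies $A(\lambda,\lambda)>0$. By Lemma 4.1, the extra equation involves some $\lambda_i$ with $i\ge5$. We can adjust that entry without changing $A(\lambda,\lambda)$. Hence $A(\lambda,\lambda)>0$ on a nonempty open subset of $\Lambda_j$.

The functional $\lambda[2j-1]-\lambda[2j]$ is not identically zero on $\Lambda_j$. This follows from Lemma 4.1 in the first case and from evaluation at $\alpha$ in the second. Take a point of the open subset where it is nonzero, add a suitable multiple of $e$, and rescale. By (4), this gives $\lambda^j$.

If $n\ge4$ and $j\le k-1$, Lemma 4.1 also provides $\omega^j\in\Lambda$ with
$$
\omega^j[2j-1]=\omega^j[2j]=0,\qquad\omega^j[2j+1]=2.
$$
Otherwise, let $\omega^j=0$. Choose $c_0>0$ such that $A(\lambda^j+\beta\omega^j,\lambda^j+\beta\omega^j)>0$ for all $j$ and all $|\beta|\le c_0$.

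*Step 2: The vectors with positive indices.* For $\tau>0$, let $u(\tau)=(\tau^{\alpha_1},\dots,\tau^{\alpha_d})$. Let $p_l(Y)$ be the sum of $Y_{ii'}$ over all ordered pairs with $\alpha_i+\alpha_{i'}=\nu_l$. Then $p_1,\dots,p_N$ form a basis of the space $A^\perp$ of functionals that vanish at $A$. For $\lambda,\lambda'\in\Lambda$, direct computation gives
$$
\begin{aligned}
Y(u(\tau),\lambda\circ u(\tau))&=\tfrac12\sum_{l}\lambda[l]\,\tau^{\nu_l}p_l(Y),\\
A(u(\tau),u(\tau'))&=(\tau^2-\tau'^2)(\tau^3-\tau'^3),\\
A(\lambda\circ u(\tau),\lambda'\circ u(\tau))&=\tau^5A(\lambda,\lambda').
\end{aligned}\tag{5}
$$

Define $h_1=0$ and $h_{l+1}=h_l+\lceil l/2\rceil(\nu_{l+1}-\nu_l)$. For $1\le j\le k'$, the increments of the sequence $j\nu_l-h_l$ have the sign of $j-\lceil l/2\rceil$. Its maximum $\gamma_j$ is therefore attained exactly at $l=2j-1,2j,2j+1$. Here and below, indices greater than $N$ are omitted.

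Let $T>1$. Put $\kappa_j=(T^{5j}A(\lambda^j,\lambda^j))^{1/2}$ for $j\le k$, and $\kappa_{k+1}=1$. Define
$$
u^j=\kappa_jT^{-\gamma_j}u(T^j),\qquad v^j=\kappa_j^{-1}\lambda^j\circ u(T^j),\qquad w^j=\kappa_j^{-1}\omega^j\circ u(T^j).
$$
The first sentence of (i) and all of (ii) follow from (5).

*Step 3: Independence and coupling.* Express functionals in the basis $y_l=T^{h_l}p_l$ of $A^\perp$. By (5), their coefficient vectors converge as $T\to\infty$:
$$
\begin{aligned}
\kappa_j^{-2}T^{\gamma_j}\,Y(u^j,u^j)&\to y_{2j-1}+y_{2j}+y_{2j+1},&&1\le j\le k',\\
Y(u^j,v^j)&\to y_{2j-1}+\tfrac12\lambda^j[2j+1]\,y_{2j+1},&&1\le j\le k.
\end{aligned}\tag{6}
$$
The limiting $N\times N$ matrix is block triangular. Its diagonal blocks are $\begin{bmatrix}1&1\\1&0\end{bmatrix}$, followed by $[1]$ if $N$ is odd. For large $T$, the functionals on the left of (6) thus form a basis of $A^\perp$.

If $n\ge4$ and $1\le j\le k-1$, then $Y(u^j,w^j)\to y_{2j+1}$. This equals the limit of $Y(u^{j+1},v^{j+1})$, except possibly when $j+1=k$ and $N$ is odd. In that case, the two limits differ by a multiple of $y_{2k+1}$, which is the limit in the first line of (6) for the index $k+1$. Now expand $Y(u^j,w^j)$ in the basis on the left of (6). By continuity of matrix inversion, the coefficient of $Y(u^i,v^i)$ tends to one if $i=j+1$ and to zero otherwise.

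*Step 4: Property (v).* Put $\tau=T^i$, $\tau'=T^j$, $\lambda=\lambda^i+\beta\omega^i$, and $\lambda'=\lambda^j+\beta'\omega^j$. Up to a nonzero factor, Laplace expansion gives the determinant of the four projected vectors as
$$
\tau^2\tau'^8\big[(\lambda_2-\lambda_1)(\lambda'_4-\lambda'_3)+O(1/T)\big].
$$
We have $\lambda'_4-\lambda'_3=\lambda'_2-\lambda'_1$. By (4) and the choice of $c_0$, the leading term is bounded away from zero for $|\beta|,|\beta'|\le c_0$. Hence (v) holds for large $T$.

*Step 5: The vectors $u^0$ and $w^0$.* Fix a large $T$. By Descartes' rule of signs, a square matrix $(\tau_j^{\beta_i})$ is nonsingular whenever the $\tau_j$ are positive and distinct and the $\beta_i$ are distinct. Since $k'\ge d$, the vectors $u^1,\dots,u^{k'}$ span $\mathbb R^d$.

The $\binom d2$ sums $\alpha_i+\alpha_{i'}$ with $2\le i\le i'$ are distinct, and $\binom d2\ge k'$. By the same fact, the values $Y(u^j,u^j)$, $1\le j\le k'$, can be prescribed arbitrarily for a matrix with $Ye^1=0$. It follows that
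$$
\mathcal B=\{Y\in\mathcal S^d:Y(u^j,u^j)=0,\ 1\le j\le k'\}
$$
satisfies $\mathcal Be^1=\mathbb R^d$. The condition $\mathcal Bu=\mathbb R^d$ is the nonvanishing of at least one of finitely many polynomials in $u$, so it holds on a dense set.

Choose $u^0$ in this dense set, in the interior of $\operatorname{cone}\{u^1,\dots,u^{k'}\}$, and close to $u^1$. Set
$$
\bar u=\sum_{j=1}^{k'}u^j,\qquad w^0=v^1-\frac{A(u^0,v^1)}{A(u^0,\bar u)}\,\bar u .
$$
Then $A(u^0,u^0)>0$ and $A(u^0,w^0)=0$. As $u^0\to u^1$, the functional $Y(u^0,w^0)\in A^\perp$ tends to $Y(u^1,v^1)$. Finally, rescale $u^0$ and $w^0$ by reciprocal positive factors so that $A(u^0,u^0)=1$.

Now (i) holds. Property (iii) follows from Step 3 because $Y(u^0,u^0)\notin A^\perp$. Property (iv) holds because $\mathcal B=\operatorname{span}\{A,Z^1,\dots,Z^k\}$. The entry $\Phi_{ji}$ is the coefficient of $Y(u^i,v^i)$ in the expansion of $Y(u^{j-1},w^{j-1})$. Thus (vi) follows by taking $T$ large and then, before rescaling, $u^0$ close to $u^1$. ∎

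### 4.2 Vertices of the RLT Relaxation

We now define the constraints. Fix $r\ge2$, and for $1\le s\le t\le r$ let
$$
\rho_s=3^{s-r-1},\qquad\theta_s=(-1)^s(r+1-s),\qquad\sigma_{st}=\rho_s+\rho_t,\qquad\zeta_{st}=\theta_s+\theta_t .
$$
Since $\rho_t<\sigma_{st}\le2\rho_t$, the numbers $\sigma_{st}$ are distinct and lie in $(0,1)$. For $s<t$, the numbers $\sigma_{st}$ and $\sigma_{s+1,t}$ are consecutive among them. Since $|\theta_s|$ decreases in unit steps,
$$
(-1)^s\zeta_{st}\ge1,\qquad s\le t.\tag{7}
$$

Take a configuration from Lemma 4.2, put $\bar u=\sum_{j\ge1}u^j$, and let $\eta\ge0$, $L>0$, and $\epsilon>0$. For $1\le j\le k$, the $j$th *cluster* consists of the $r$ vectors
$$
a^{js}=u^j+\epsilon b^{js}+\frac{\epsilon^2A(b^{js},b^{js})}{2A(u^j,\bar u)}\,\bar u,
\qquad\text{where }b^{js}=\rho_sv^j+\eta\theta_sw^j.\tag{8}
$$
We add the vector $u^{k+1}$ if $N$ is odd, and the vectors $\bar u\pm Le^i$ for $5\le i\le d$. This gives at most $kr+2n$ vectors. Together with $u^0$, they define $F$ and $\mathcal F$ through (1).

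We say that a statement holds *for suitable parameters* if it holds whenever the following choices are made in order:

1. $\eta>0$ is sufficiently small.
2. The configuration has $\Phi$ sufficiently close to the identity.
3. $L$ is sufficiently large.
4. $\epsilon>0$ is sufficiently small.

For $n=3$, we replace the first two choices by $\eta=0$ and an arbitrary configuration. Any finite number of such statements can be satisfied simultaneously.

A *label* is a sequence $J=((s_j,t_j))_{j=1}^k$ with $1\le s_j<t_j\le r$. There are $\binom r2^k$ labels. We refer to $Y(a^{js},a^{jt})\ge0$ as constraint $(j,s,t)$.

**Proposition 4.1.** *Let $n\ge3$ and $r\ge2$. For suitable parameters, $F$ is an $n$-dimensional polytope, and $\mathcal F$ has a simple vertex $Y^J$ for each label $J$. Its active constraints are $(j,s_j,t_j)$ and $(j,s_j+1,t_j)$ for $1\le j\le k$, together with $Y(u^{k+1},u^{k+1})\ge0$ if $N$ is odd. In particular, $\mathcal F$ has at least $\binom r2^k$ vertices.*

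*Proof.* We have $Ae^i=0$ for $i\ge5$. By Lemma 4.2(i), the functional $A(\bar u,\cdot)$ is therefore positive on all constraint vectors when $\epsilon$ is small, so their cone is pointed. It has $u^0$ in its interior for small $\epsilon$ because $a^{j1}\to u^j$. Hence $F$ is an $n$-dimensional polytope.

Parametrize the hyperplane $Y(u^0,u^0)=1$ by $(z,\delta)\in\mathbb R^k\times\mathbb R^{k'}$ as
$$
Y=A+\epsilon\sum_{i=1}^kz_iZ^i+\epsilon^2\sum_{i=1}^{k'}\delta_iD^i.\tag{9}
$$
Put $b=b^{js}+b^{jt}=\sigma_{st}v^j+\eta\zeta_{st}w^j$. By (8) and Lemma 4.2,
$$
\begin{aligned}
A(a^{js},a^{jt})&=\tfrac12\epsilon^2A(b,b)+O(\epsilon^3),\\
Z^i(a^{js},a^{jt})&=\epsilon Z^i(u^j,b)+O(\epsilon^2),\\
D^i(a^{js},a^{jt})&=D^i(u^j,u^j)+O(\epsilon).
\end{aligned}
$$
After division by $\epsilon^2$, the coefficients of constraint $(j,s,t)$ therefore differ by $O(\epsilon)$ from those of
$$
\delta_j+\sigma_{st}z_j+\eta\zeta_{st}(\Phi z)_{j+1}
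+\tfrac12\sigma_{st}^2+\eta\sigma_{st}\zeta_{st}A(v^j,w^j)+\tfrac12\eta^2\zeta_{st}^2A(w^j,w^j)\ge0,\tag{10}
$$
where $(\Phi z)_{k+1}=0$. If $N$ is odd, the constraint $Y(u^{k+1},u^{k+1})\ge0$ becomes $\delta_{k+1}\ge0$, and we regard it as part of system (10). For every other pair of constraint vectors $a,a'$, the affine function $Y(a,a')$ of $(z,\delta)$ converges coefficientwise to a positive constant, by Lemma 4.2(i).

First, consider (10) with $\eta=0$. Given $J$ and $j$, write $\sigma=\sigma_{s_jt_j}$ and $\sigma'=\sigma_{s_j+1,t_j}$. Set
$$
z_j=-\tfrac12(\sigma+\sigma'),\qquad\delta_j=\tfrac12\sigma\sigma',
$$
and set $\delta_{k+1}=0$ if $N$ is odd. The left side of (10) becomes $\frac12(\sigma_{st}-\sigma)(\sigma_{st}-\sigma')$. It vanishes for the two selected pairs and is positive for all others. Since $\sigma\ne\sigma'$, we obtain a simple vertex with the stated active set.

By Lemma 4.2(ii), system (10) with $\Phi=I$ does not depend on the configuration. We now apply Lemma 2.3 three times: to pass to a small $\eta>0$ with $\Phi=I$, then to $\Phi$ close to $I$, and finally to the full system with a small $\epsilon>0$. For $n=3$, only the last application is needed. ∎

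### 4.3 Vertices of the Original Feasible Region

The vectors $\bar u\pm Le^i$ were included to keep the number of vertices of $F$ small.

**Proposition 4.2.** *Let $n\ge3$ and $r\ge2$. For suitable parameters, $F$ has at most $6k\,4^{k+n}\,r$ vertices.*

*Proof.* Call $a^{js}$ *inner* if $1<s<r$. We claim that, for large $L$ and small $\epsilon$, no point of $F$ is orthogonal to inner vectors from two different clusters.

Suppose otherwise. Passing to a subsequence, we obtain $L\to\infty$, $\epsilon\to0$, and unit vectors $\xi\to\xi^*$ in the cones over the corresponding polytopes. Each $\xi$ is orthogonal to inner vectors $a^{is}$ and $a^{jt}$, with fixed indices and $i\ne j$. The inequalities $L|\xi_l|\le\bar u^T\xi$ give $\xi^*_l=0$ for $l\ge5$. Also, $(u^i)^T\xi^*=0$.

Divide $(a^{i,s\pm1}-a^{is})^T\xi\ge0$ by $\epsilon|\rho_{s\pm1}-\rho_s|$ and pass to the limit. This gives
$$
(v^i+\beta_+w^i)^T\xi^*\ge0\ge(v^i+\beta_-w^i)^T\xi^*,\qquad
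\beta_\pm=\eta\,\frac{\theta_{s\pm1}-\theta_s}{\rho_{s\pm1}-\rho_s}.
$$
For small $\eta$, we have $|\beta_\pm|\le c_0$. Hence $\xi^*$ is orthogonal to $v^i+\beta w^i$ for some $|\beta|\le c_0$. The same argument applies to cluster $j$. By Lemma 4.2(v), we get $\xi^*=0$, a contradiction.

A vertex of $F$ is determined by its active constraints. At most $2k+2n$ vectors are not inner, which gives at most $4^{k+n}$ choices for the active ones among them. The active inner vectors lie in a single cluster $j$, and are determined by a face of the cone generated by that cluster. This cone is pointed and lies in $\operatorname{span}\{u^j,v^j,w^j,\bar u\}$. It is thus the cone over a polytope of dimension at most three with at most $r$ vertices. By Euler's formula, it has at most $6r$ faces. ∎

## 5 The Convex Underestimator

In this section, we show that all the vertices $Y^J$ are needed for the underestimator of a single objective function. Let $n\ge4$, and define
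$$
\hat Q=\sum_{j=1}^{k'}\eta^{j-1}u^j(u^j)^T,\qquad q(\xi)=\xi^T\hat Q\xi .
$$
Since the $u^j$ span $\mathbb R^d$, the function $q$ is strictly convex. Up to an additive constant, its restriction to $F$ has the form required in (QP).

**Proposition 5.1.** *Let $n\ge4$ and $r\ge2$. For suitable parameters, the following statements hold.*

1. *For each label $J$, there is a $\mu\in\mathbb R$ such that $Y^J$ is the unique optimal solution of the RLT relaxation with objective function $q(\xi)+\mu(w^0)^T\xi$.*
2. *The underestimator $\ell_R$ of $q$ has at least $2^{-k}\binom r2^k$ pieces.*

*Proof.* In the coordinates (9),
$$
\epsilon^{-2}\langle\hat Q,Y\rangle=\sum_{j}\eta^{j-1}\delta_j,\qquad
\epsilon^{-1}Y(u^0,w^0)=(\Phi z)_1+\epsilon\sum_jD^j(u^0,w^0)\delta_j.\tag{11}
$$
Fix a label $J$. For $\pi_j\in(0,1)$, put
$$
\bar\sigma_j=\pi_j\sigma_{s_jt_j}+(1-\pi_j)\sigma_{s_j+1,t_j},\qquad
\bar\zeta_j=\pi_j\zeta_{s_jt_j}+(1-\pi_j)\zeta_{s_j+1,t_j}.
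$$
We always have $\bar\sigma_j\in(0,1)$. By (7), $\bar\zeta_j$ can take every value in $(-1,1)$. Starting from $\pi_k=1/2$, we can therefore choose $\pi_{k-1},\dots,\pi_1$ successively so that $\bar\zeta_j=-\bar\sigma_{j+1}$.

Consider (10) with $\Phi=I$. Give the two active constraints of cluster $j$ the multipliers $\eta^{j-1}\pi_j$ and $\eta^{j-1}(1-\pi_j)$. If $N$ is odd, give $\delta_{k+1}\ge0$ the multiplier $\eta^k$. In the resulting combination, the coefficient of $z_{j+1}$ is $\eta^j(\bar\zeta_j+\bar\sigma_{j+1})=0$ for $1\le j<k$. Its linear part is thus
$$
\sum_j\eta^{j-1}\delta_j+\bar\sigma_1z_1 .
$$
All multipliers are positive. By (11) and Lemma 2.3, for suitable parameters $Y^J$ is the unique minimizer of $\langle\hat Q,Y\rangle+\epsilon\bar\sigma_1Y(u^0,w^0)$ over $\mathcal F$. This proves the first assertion.

The added term depends only on $Yu^0$. Writing $\xi^J=Y^Ju^0$, we conclude that
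$$
\ell_R(\xi^J)=\langle\hat Q,Y^J\rangle.\tag{12}
$$

For the second assertion, let $\phi$ be a piece of $\ell_R$ with $\phi(\xi^J)=\ell_R(\xi^J)$. Since $A(u^0,u^0)=1$, we can write $\phi(\xi)=\phi_0+\epsilon b^T\xi$ on $F$, where $A(u^0,b)=0$. The function
$$
\epsilon^{-2}\big(\langle\hat Q,Y\rangle-\phi(Yu^0)\big)\tag{13}
$$
is nonnegative on $\mathcal F$ and vanishes at $Y^J$. By linear programming duality, it is a nonnegative combination of the active constraints, scaled by $\epsilon^{-2}$ as before.

Let $\mu_j$ be the sum of the two multipliers in cluster $j$. If $N$ is odd, let $\mu_{k+1}$ be the remaining multiplier. Put $S=\sum_j\mu_j$. The constants in the following estimates do not depend on $\epsilon$ or $\phi$.

Comparing the coefficients of $z_i$ gives $Z^i(u^0,b)=O(S)$. Together with $A(u^0,b)=0$ and Lemma 4.2(iv), this yields $\|b\|=O(S)$. Comparing the coefficients of $\delta_j$ now gives
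$$
\mu_j=\eta^{j-1}-\epsilon D^j(u^0,b)+O(\epsilon S)=\eta^{j-1}+O(\epsilon S).
$$
Summing over $j$ shows that $S=O(1)$ for small $\epsilon$. Hence every $\mu_j$ is positive when $\epsilon$ is small enough, and each cluster contains a constraint with a positive multiplier.

Suppose that $\phi$ also agrees with $\ell_R$ at $\xi^{J'}$. By (12), the function (13) vanishes at $Y^{J'}$, so these $k$ constraints are active there. By Proposition 4.1, a given constraint of cluster $j$ is active for at most two values of the $j$th entry of a label. Each piece therefore accounts for at most $2^k$ labels. Since $\ell_R$ agrees with some piece at every $\xi^J$, the assertion follows. ∎

## 6 Implications on Descriptions of RLT Relaxations

In this section, we combine the upper and lower bounds.

**Corollary 6.1.** *Fix $n\ge2$, and consider the $n$-dimensional polytopes $F\subset\mathbb R^n$ given by at most $m$ inequalities. As $m\to\infty$, the maximum number of vertices of $\mathcal F$ is*
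$$
\Theta\big(m^{2\lfloor n(n+3)/4\rfloor}\big).
$$
*If $n\ge4$, the maximum number of pieces of $\ell_R$ has the same order. Both orders are attained by polytopes $F$ with $O(m)$ vertices.*

*Proof.* Lemma 2.1 gives the upper bounds. For $n=2$, the lower bound follows from Proposition 3.1. For $n\ge3$, take $r=\lfloor(m-2n)/k\rfloor$ in Propositions 4.1 and 4.2 and, if $n\ge4$, in Proposition 5.1. ∎

For these polytopes, the reformulation of (QP) in terms of convex combinations of vertices has $O(m)$ variables. By [10, Propositions 3.3 and 3.4], its RLT relaxation is at least as tight as the original one and has only $O(m^2)$ vertices.

We next consider extending the formula for product vertices. A *rule with $t$ arguments* is any partial function that takes $t$ items, each a point or a linear inequality in $\mathbb R^n$, and returns a pair $(x,X)$.

**Corollary 6.2.** *Fix $n\ge2$. Suppose that a finite set of rules, each with at most $t$ arguments, produces all vertices of $\mathcal F$ from the vertices and defining inequalities of $F$, for every $n$-dimensional polytope $F$. Then*
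$$
t\ge2\left\lfloor \frac{n(n+3)}4\right\rfloor .
$$
*On the other hand, a single rule taking $n(n+3)$ inequalities suffices.*

*Proof.* For the polytopes in Corollary 6.1, the rules produce $O(m^t)$ points. Hence $t\ge2k$. Conversely, each vertex of $\mathcal F$ is the unique solution of $Y(u^0,u^0)=1$ and $N$ equations of the form $Y(a^i,a^j)=0$. These are specified by a list of $2N$ inequalities of $F$. ∎

## 7 Concluding Remarks

We showed that, in every fixed dimension $n\ge2$, RLT relaxations over polytopes can have as many vertices, in order of magnitude, as the Upper Bound Theorem allows. For polygons, we found the exact maximum. For $n\ge4$, we obtained the same order for the number of pieces of the convex underestimator.

Several questions remain. Our constants for $n\ge3$ are far from those of the Upper Bound Theorem, and we do not know the correct ones. Our lower bound on the number of pieces does not cover $n=2$ and $n=3$. It also uses a convex objective function, and we do not know whether the same order is attained with an indefinite one. Finally, it would be interesting to find the corresponding exponents for higher levels of the RLT hierarchy.
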